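# Multiple local solutions in the finite-element approximation of a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many local solutions of a finite-element discretization can converge to one local solution of a control-constrained semilinear elliptic problem. We show that the standard second-order sufficient condition gives no bound on this number. Let the domain be convex and of class $C^{1,1}$, the elliptic operator symmetric, and let the monotone nonlinearity satisfy $f(0)\ge 0$ and $f''>0$ on an interval $(0,y_0)$, as $e^y$ and $y^3$ do. For every quasi-uniform sequence of meshes we construct an objective functional and control bounds such that the continuous problem has exactly one stationary point, this point satisfies the second-order condition, and the number of discrete local solutions converging to it tends to infinity along a subsequence.

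**Keywords:** Distributed control, semilinear elliptic equation, finite element method, local solutions, second-order conditions, non-uniqueness.

**AMS Subject Classification.** 49K20, 49K40, 49M25, 65N30.

## 1 Introduction

This paper deals with the number of local solutions of discretized versions of the problem

$$(P)\qquad \min\ J(u)=\frac12\int_\Omega\{(y-y_d)^2+\nu u^2\}\,dx$$

subject to

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.1}$$

$$u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\ \text{ a.e.}\}.$$

Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, $y_d\in L^\infty(\Omega)$, $\nu>0$, and $\alpha<\beta$. The discrete problem $(P_h)$ uses piecewise linear states and piecewise constant controls.

Casas and Tröltzsch (2002) proved that a local solution $\bar u$ satisfying a second-order sufficient condition (SSC) is the uniform limit of local solutions of $(P_h)$, and they estimated the error. At the end of their Section 4.4 they add, without proof, that the discrete local solution is unique in a neighborhood of $\bar u$. Such a property is what permits one to speak of *the* approximation of $\bar u$. We ask how many of these approximations there can be.

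For $(P)$ itself, (SSC) excludes other stationary points near $\bar u$, Casas and Tröltzsch (2012). Local uniqueness under perturbation is classical if the second derivative is coercive on a subspace containing the critical cone, see Dontchev, Hager, Poore and Yang (1995) and Malanowski, Büskens and Maurer (1997) for ordinary differential equations. Ahmad Ali, Deckelnick and Hinze (2016) obtain unique continuous and discrete global solutions when the adjoint state is small. In the opposite direction, Pighin (2023) and Christof and Hafemeyer (2022) show that continuous tracking problems can have several global solutions.

Closest to our question is an example of Robinson (1982). The problem of minimizing $\frac12(x_1^2-x_2^2)-px_1$ on the cone $2|x_2|\le x_1$ satisfies the second-order condition for $p=0$ and has two local solutions for $p>0$. There, however, the perturbation is chosen to suit the example. For $(P_h)$ it is the discretization error, which is dictated by the mesh.

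Our main result, Theorem 6.1, says that the number of approximations can be *unbounded*, and that no choice of quasi-uniform meshes prevents this. We assume that $\Omega$ is convex and of class $C^{1,1}$, that $A$ is symmetric, and that the monotone function $f$ satisfies $f(0)\ge0$ and $f''>0$ on some interval $(0,y_0)$. The state equation and the meshes are given. We construct $y_d,\nu,\alpha,\beta$, independent of $h$, such that $(P)$ has a single stationary point $\bar u$ and (SSC) holds there. Along a subsequence of the meshes, the number of local solutions of $(P_h)$ within distance $O(h^2)$ of $\bar u$ in $L^2$ tends to infinity. In particular, the uniqueness assertion above is false under (SSC) alone. The error estimates of Casas and Tröltzsch (2002) do not depend on it.

The proof magnifies $(P_h)$ around $\bar u$ by the factor $h^{-2}$. The limit is a nonconvex quadratic problem on the set where the control constraint is active with zero multiplier. Its linear term is a weak limit of finite-element errors. On general meshes we know only that this term is negative somewhere and satisfies an elliptic equation (Section 4). In Section 5 we show that this suffices to produce infinitely many local minima of the limit problem. Section 6 transfers them to $(P_h)$.

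## 2 Assumptions and notation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain with boundary $\Gamma$ of class $C^{1,1}$. The coefficients $a_{ij}=a_{ji}\in C^{0,1}(\overline\Omega)$ are uniformly elliptic, and $a(\cdot,\cdot)$ is the bilinear form of $A$. We make two assumptions on $f$.

**(A1)** *$f\in C^2(\mathbb R)$, $f'\ge0$, and $f''$ is locally Lipschitz continuous.*

**(A2)** *$f(0)\ge0$, and there is $y_0>0$ such that $f''>0$ on $(0,y_0)$.*

Examples are $e^y$, $y^3$ and $\sinh y$. Assumption (A2) is not used before Section 4.3.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $H=H^2(\Omega)\cap H_0^1(\Omega)$. Recall that $H\subset C^{0,1/2}(\overline\Omega)$. The open ball with center $p$ and radius $r$ is $D(p,r)$, and $s^\pm=\max(\pm s,0)$. Elements of $L^2(B)$, $B\subset\Omega$, are extended by zero. The letters $c,C$ denote generic positive constants.

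## 3 Optimality conditions for (P)

Let $y(u)$ solve (1.1), and let the adjoint state $\varphi(u)\in H$ solve

$$A\varphi+f'(y(u))\varphi=y(u)-y_d .$$

Then $J'(u)v=(\varphi(u)+\nu u,v)$ and

$$J''(u)v^2=\int_\Omega\big(1-f''(y(u))\varphi(u)\big)z^2\,dx+\nu\|v\|_2^2, \tag{3.1}$$

where $z\in H$ solves $Az+f'(y(u))z=v$. By duality, $\|z\|_2\le C\|v\|_1$. As a quadratic form on $L^2(\Omega)$, $J''(u)$ is Lipschitz continuous in $u$ on bounded subsets of $L^\infty(\Omega)$.

A control $\bar u\in U^{ad}$ is *stationary* if $d=\varphi(\bar u)+\nu\bar u$ satisfies $(d,u-\bar u)\ge0$ for all $u\in U^{ad}$. In this case $\bar u$ and $d$ are continuous. Every local solution is stationary, and a global solution exists. Put $A_\tau=\{|d|\ge\tau\}$. The following condition, used by Casas and Tröltzsch (2002), implies that a stationary control is a strict local solution.

**(SSC)** *For some $\delta,\tau>0$, the inequality $J''(\bar u)v^2\ge\delta\|v\|_2^2$ holds whenever $v=0$ on $A_\tau$, $v\ge0$ on $\{\bar u=\alpha\}$, and $v\le0$ on $\{\bar u=\beta\}$.*

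It is well known that coercivity need only be checked on $\{d=0\}$. We use this fact in the following form.

LEMMA 3.1 *Let $\bar u$ be stationary, and let $J''(\bar u)v^2\ge\delta\|v\|_2^2$ on a set $\mathcal C\subset L^2(\Omega)$, with $\delta>0$. Then there are $\delta',\tau>0$ such that $J''(\bar u)v^2\ge\delta'\|v\|_2^2$ whenever $v=0$ on $A_\tau$ and $v1_{\{d=0\}}\in\mathcal C$.*

*Proof.* Put $v_1=v1_{\{d=0\}}$ and $v_2=v-v_1$. The measure of $\{0<|d|<\tau\}$ tends to zero with $\tau$, so $\|v_2\|_1\le o(1)\|v\|_2$. By (3.1),

$$J''(\bar u)v^2\ge\delta\|v_1\|_2^2+\nu\|v_2\|_2^2-o(1)\|v\|_2^2.\qquad∎$$

## 4 Finite-element approximation of (P)

### 4.1 The problem $(P_h)$ and known estimates

We are given a sequence of conforming simplicial meshes $\mathcal T_h$ with maximal diameters $h\downarrow0$.

**(A3)** *The union $\overline\Omega_h$ of the simplices is convex and its boundary vertices lie on $\Gamma$. Every simplex contains a ball of radius $ch$, with $c$ independent of $h$.*

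Let $V_h$ consist of the continuous piecewise linear functions vanishing outside $\Omega_h$. The discrete state $y_h(u)\in V_h$ and adjoint state $\varphi_h(u)\in V_h$ satisfy

$$a(y_h,w)+(f(y_h),w)=(u,w),\qquad a(\varphi_h,w)+(f'(y_h)\varphi_h,w)=(y_h-y_d,w)$$

for all $w\in V_h$. The set $U_h^{ad}$ consists of the admissible controls that are constant on each simplex. In $\Omega\setminus\Omega_h$ they take the value of an adjacent simplex. The discrete problem is

$$(P_h)\qquad\min\ J_h(u)=\frac12\int_{\Omega_h}\{(y_h(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U_h^{ad}.$$

We have $J_h'(u)v=\int_{\Omega_h}(\varphi_h(u)+\nu u)v\,dx$, and stationary points are defined as for $(P)$.

The next estimates follow from Arada, Casas and Tröltzsch (2002); see also Theorem 4.2 and Lemma 5.2 of Casas and Tröltzsch (2002). For $u\in U^{ad}$, $u_h\in U_h^{ad}$ and $v\in L^2(\Omega_h)$,

$$\|y(u)-y_h(u_h)\|_\infty+\|\varphi(u)-\varphi_h(u_h)\|_\infty\le C(h^{1/2}+\|u-u_h\|_2), \tag{4.1}$$

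$$|J''(u)v^2-J_h''(u_h)v^2|\le C(h^{1/2}+\|u-u_h\|_\infty)\|v\|_2^2. \tag{4.2}$$

If $0\le a_0\in L^\infty(\Omega)$, the Ritz projection $R_h$ onto $V_h$ for the operator $A+a_0$ satisfies the standard estimate

$$\|\psi-R_h\psi\|_2+h\|\psi-R_h\psi\|_{H^1}\le Ch^2\|\psi\|_{H^2}\qquad\forall\psi\in H, \tag{4.3}$$

where $C$ depends on $a_0$ only through a bound for $\|a_0\|_\infty$.

### 4.2 A case of uniqueness

The classical argument for uniqueness shows where a counterexample must be sought.

PROPOSITION 4.1 *Let $\bar u$ be stationary and satisfy (SSC). If the set $\{d=0,\ \bar u\in\{\alpha,\beta\}\}$ has measure zero, then there is $r>0$ such that, for small $h$, $(P_h)$ has at most one stationary point with $\|u_h-\bar u\|_\infty\le r$.*

*Proof.* By Lemma 3.1, $J''(\bar u)$ is coercive on all functions vanishing on $A_\tau$, for some $\tau>0$. Let $u_h,u_h'$ be two such points. For small $r$ and $h$, (4.1) shows that both discrete gradients have the strict sign of $d$ on each simplex meeting $A_\tau$. Hence $v=(u_h'-u_h)1_{\Omega_h}$ vanishes on $A_\tau$. Adding the two variational inequalities gives $J_h''(\tilde u_h)v^2\le0$ at an intermediate point $\tilde u_h$. By (4.2), $v=0$. ∎

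### 4.3 The leading term of the error

From now on, $\alpha=f(0)+\varepsilon$ with $\varepsilon>0$, so that $\alpha>0$. Our reference control will be the constant $\alpha$. Put $\bar y=y(\alpha)$ and $\bar y_h=y_h(\alpha)$.

LEMMA 4.1 *If $\varepsilon$ is sufficiently small, then $f''(\bar y)>0$ in $\Omega$, $\|\bar y-\bar y_h\|_2=O(h^2)$, and*

$$\liminf_{h\downarrow0}h^{-2}\int_\Omega(\bar y-\bar y_h)\,dx>0 .$$

*Proof.* The constants in this proof are independent of $\varepsilon\le1$. Put $e=\bar y-\bar y_h$, and write

$$f(\bar y)-f(0)=a_0\bar y,\qquad f(\bar y)-f(\bar y_h)=a_he,$$

where $a_0,a_h\ge0$ are averages of $f'$. From $A\bar y+a_0\bar y=\varepsilon$ we get

$$0<\bar y\le C\varepsilon\ \text{ in }\Omega,\qquad c\varepsilon\le\|D^2\bar y\|_2\le\|\bar y\|_{H^2}\le C\varepsilon .$$

The first assertion follows from (A2). For small $h$, (4.1) gives $\|\bar y_h\|_\infty\le C\varepsilon$, hence $\|a_h-a_0\|_\infty\le C\varepsilon$. Since $\bar y_h$ is the Ritz projection of $\bar y$ for $A+a_h$, (4.3) yields $\|e\|_2\le C\varepsilon h^2$. By Galerkin orthogonality and symmetry,

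$$a(e,e)\le a(e,\bar y)+(a_he,\bar y)=\varepsilon\int_\Omega e\,dx+((a_h-a_0)\bar y,e)\le\varepsilon\int_\Omega e\,dx+C\varepsilon^3h^2 .$$

Let $\pi_h$ denote averaging over simplices. We claim that

$$\liminf_{h\downarrow0}h^{-1}\|W-\pi_hW\|_{L^2(\Omega_h)}\ge c\|\nabla W\|_2\qquad\forall W\in H^1(\Omega)^n .$$

For smooth $W$ this follows from Taylor's formula, because each simplex contains a ball of radius $ch$. It extends by density, since $\|W-\pi_hW\|_{L^2(\Omega_h)}\le Ch\|\nabla W\|_2$.

Take $W=\nabla\bar y$. As $\nabla\bar y_h$ is piecewise constant, $\liminf h^{-2}a(e,e)\ge c\varepsilon^2$. Thus $\liminf h^{-2}\int_\Omega e\,dx\ge c\varepsilon-C\varepsilon^2>0$. ∎

We fix such an $\varepsilon$ and put

$$b=f''(\bar y),\qquad L=A+f'(\bar y),\qquad S=L^{-1}:L^2(\Omega)\to H .$$

Let $a_L$ be the bilinear form of $L$, $R_h$ its Ritz projection, and $G_x=G(x,\cdot)$ its Green function. We use the following classical facts.

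- $G$ is positive and symmetric, and $x\mapsto G_x$ is Hölder continuous with exponent $1/2$ into $L^2(\Omega)$.
- $G$ is bounded at positive distance from the diagonal. Near the diagonal, and locally in $\Omega$, it is comparable to $\Phi(|x-x'|)$, where $\Phi(r)=\log(1/r)$ for $n=2$ and $\Phi(r)=1/r$ for $n=3$. See Littman, Stampacchia and Weinberger (1963); the zero-order term changes $G$ by a bounded function.
- Solutions of $Lw=0$ satisfy interior $C^1$-estimates in terms of their $L^2$-norm and obey the strong maximum principle. On a connected open set they vanish identically if they vanish on a ball, Hörmander (1985), Section 17.2.

The operators $E_h=h^{-2}(R_h-I):H\to L^2(\Omega)$ are uniformly bounded, and $H$ is separable. We pass, once and for all, to a subsequence of the meshes such that

$$h^{-2}(\bar y_h-\bar y)\rightharpoonup\eta,\qquad E_h\psi\rightharpoonup E\psi\quad\forall\psi\in H \tag{4.4}$$

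weakly in $L^2(\Omega)$, with a bounded linear operator $E$. Then

$$S\eta\ \text{ is negative somewhere in }\Omega. \tag{4.5}$$

Otherwise the outer conormal derivative of $S\eta$ would be nonpositive. Integrating $LS\eta=\eta$ would then give $\int_\Omega\eta\,dx\ge0$, contrary to Lemma 4.1.

The next lemma is an interior estimate in the manner of Nitsche and Schatz (1974).

LEMMA 4.2 *Let $\psi\in C_c^\infty(\Omega)$, $K=\operatorname{supp}\nabla\psi$, and $\zeta\in C_c^\infty(\mathbb R^n\setminus K)$. Then $\zeta E_h\psi\to\zeta E\psi$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Moreover, $LE\psi=0$ in $\Omega\setminus K$.*

*Proof.* For small $h$, the function $e=R_h\psi-\psi$ vanishes outside $\Omega_h$ and is affine on each simplex $T$ meeting $\operatorname{supp}\zeta$. On these simplices, $\|\zeta^2e\|_{H^2(T)}\le C\|e\|_{H^1(T)}$. Take $\zeta_1\in C_c^\infty(\mathbb R^n\setminus K)$ equal to one near $\operatorname{supp}\zeta$. With the nodal interpolant $I_h$,

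$$a_L(e,\zeta^2e)=a_L\big(e,\zeta^2e-I_h(\zeta^2e)\big)\le Ch\|\zeta_1e\|_{H^1}^2 .$$

Since $a_L(\zeta e,\zeta e)\le a_L(e,\zeta^2e)+C\|e\|_2^2$, we obtain

$$\|\zeta e\|_{H^1}^2\le Ch^4+Ch\|\zeta_1e\|_{H^1}^2 .$$

The same inequality for $\zeta_1$, together with (4.3), gives $\|\zeta_1e\|_{H^1}^2\le Ch^3$. Hence $\|\zeta e\|_{H^1}\le Ch^2$, which proves the convergence. Finally, pass to the limit in $a_L(E_h\psi,I_hw)=0$ for $w\in C_c^\infty(\Omega\setminus K)$. ∎

We shall prescribe the adjoint state and compute $y_d$ from it.

LEMMA 4.3 *Let $\psi\in C_c^\infty(\Omega)$ and $y_d=\bar y-L\psi$. Then $\varphi(\alpha)=\psi$, and*

$$h^{-2}(\varphi_h(\alpha)-\psi)-E_h\psi\to S((1-b\psi)\eta)\quad\text{strongly in }L^2(\Omega).$$

*Proof.* The first assertion is the adjoint equation. The discrete adjoint equation reads $\varphi_h(\alpha)-R_h\psi=R_hSq_h$, where

$$q_h=\bar y_h-\bar y-(f'(\bar y_h)-f'(\bar y))\varphi_h(\alpha).$$

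By (4.1) and (4.4), $h^{-2}q_h\rightharpoonup(1-b\psi)\eta$. The operator $S$ is compact on $L^2(\Omega)$, and $R_hS\to S$ in norm. ∎

For $\psi\in C_c^\infty(\Omega)$ we define

$$\Lambda\psi=E\psi-S(b\eta\psi),\qquad g_\psi=S\eta+\Lambda\psi,\qquad k_\psi(x,x')=\int_\Omega(1-b\psi)G_xG_{x'} .$$

With $y_d$ as in Lemma 4.3, we then have

$$h^{-2}(\varphi_h(\alpha)-\psi)\rightharpoonup g_\psi,\qquad J''(\alpha)v^2=\nu\|v\|_2^2+\iint k_\psi(x,x')v(x)v(x')\,dx\,dx'. \tag{4.6}$$

The kernel $k_\psi$ belongs to $C^{0,1/2}(\overline\Omega\times\overline\Omega)$. By Lemma 4.2, $\Lambda\psi$ vanishes on $\Gamma$, and

$$L\Lambda\psi=0,\qquad Lg_\psi=\eta,\qquad Lk_\psi(\cdot,x')=G_{x'}\qquad\text{in }\Omega\setminus\operatorname{supp}\psi. \tag{4.7}$$

In this set, $g_\psi$ is locally of class $C^{0,1/2}$.

## 5 Construction of the data

### 5.1 Changing the kernel with little effect on the error

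We need to lower $k_\psi$ near one point of the diagonal while hardly changing $g_\psi$ at some given points. The difficulty is that $\Lambda\psi$ may be very large for concentrated $\psi$. The first lemma finds places where this can be avoided.

LEMMA 5.1 *Let $\Theta$ be an $\mathbb R^N$-valued distribution on a nonempty open set $U$. There are $p\in U$ and $C$ such that, for every small $r>0$, some $\psi_r\in C_c^\infty(D(p,r))$ satisfies $\psi_r\ge0$, $\int\psi_r=1$ and $|\Theta(\psi_r)|\le C$.*

*Proof.* For a ball $D\subset U$, let $M(D)$ be the space of all $e\in\mathbb R^N$ such that $e\cdot\Theta$ is a Radon measure in $D$. Choose $D$ so that $\dim M(D)$ is maximal. Then $M(D')=M(D)$ for all balls $D'\subset D$. The orthogonal projection of $\Theta$ onto $M(D)$ is a vector measure $\mu$ in $D$. By the differentiation theorem, there is $p\in D$ with $|\mu|(D(p,r))\le C_0|D(p,r)|$ for all small $r$.

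The values $\Theta(\psi)$, for nonnegative $\psi\in C_c^\infty(D(p,r))$ of integral one, form a convex set. Suppose its distance $\rho$ from the origin is positive. By separation, there is a unit vector $e$ with $e\cdot\Theta(\psi)\ge\rho$ for all these $\psi$. A positive distribution is a measure, so $e\in M(D(p,r))=M(D)$. Thus $e\cdot\mu\ge\rho\,dx$ in $D(p,r)$, and $\rho\le C_0$. Take $C=C_0+1$. ∎

LEMMA 5.2 *Let $U\subset\Omega$ be open, let $Z\subset\Omega\setminus U$ be finite, both nonempty, and let $\lambda,\delta>0$. There are a nonnegative $\psi\in C_c^\infty(U)$ and a point $x\in U\setminus\operatorname{supp}\psi$ such that*

$$\int_\Omega b\psi G_x^2=\lambda,\qquad|\Lambda\psi|\le\delta\ \text{ on }Z\cup\{x\},$$

$$0\le\int_\Omega b\psi G_zG_{z'}\le\delta\qquad\text{for }z\in\Omega\setminus U,\ z'\in(\Omega\setminus U)\cup\{x\}.$$

*Proof.* By (4.7) and interior estimates, $\psi\mapsto(\Lambda\psi(z))_{z\in Z}$ is a distribution on $U$. Take $p$ and $\psi_r$ from Lemma 5.1, and fix $z_0\in Z$. The function

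$$w=\Lambda\psi_r-\frac{\Lambda\psi_r(z_0)}{G_p(z_0)}\,G_p$$

solves $Lw=0$ outside $\overline{D(p,r)}$, and it vanishes on $\Gamma$ and at $z_0$. It must have a zero $x_r$ on the connected sphere $\partial D(p,2r)$. Otherwise it would have a strict sign on this sphere, and then also at $z_0$ by the strong maximum principle. It follows that $|\Lambda\psi_r(x_r)|\le C\Phi(r)$.

On $D(p,r)$, the function $G_{x_r}$ is comparable to $\Phi(r)$, and $b$ is bounded below by a positive constant. Hence $\psi=\mu_r\psi_r$ satisfies $\int b\psi G_{x_r}^2=\lambda$ with some $0<\mu_r\le C\Phi(r)^{-2}$. The functions $G_z$, $z\notin U$, are uniformly bounded on $D(p,r)$. Therefore all other quantities in the statement are $O(1/\Phi(r))$. Take $r$ small and $x=x_r$. ∎

Two applications of this lemma give the sign pattern that we need.

LEMMA 5.3 *There are a nonnegative $\psi\in C_c^\infty(\Omega)$, a point $x_0\in\Omega$, closed segments $\Sigma_1,\Sigma_2\subset\Omega$, and $v_0>0$ with the following properties. The sets $\{x_0\},\Sigma_1,\Sigma_2,\operatorname{supp}\psi$ are pairwise disjoint. With $g=g_\psi$, $k=k_\psi$ and $m_0=-g(x_0)/v_0$, we have $k(x_0,x_0)<0<m_0$. The functions*

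$$\tilde g(x)=g(x)+v_0k(x,x_0),\qquad\tilde k(x,x')=k(x,x')-\frac{k(x,x_0)k(x',x_0)}{m_0}$$

*satisfy:*

(a) *$\tilde k<0$ on $\Sigma_1\times\Sigma_1$ and $\tilde k>0$ on $\Sigma_1\times\Sigma_2$;*

(b) *on each $\Sigma_i$, the function $\tilde g$ is negative at one endpoint and positive at the other.*

*Proof.* *Step 1: the point $x_0$.* Let $g_0=S\eta$ and $k_0>0$ correspond to $\psi=0$. By (4.5), there are distinct points $p,q$ where $g_0<0$. Label them so that $k_0(p,p)/g_0(p)^2\le k_0(q,q)/g_0(q)^2$. Since $G_p$ and $G_q$ are linearly independent, the Cauchy–Schwarz inequality gives

$$k_0(q,p)\,g_0(q)/g_0(p)<k_0(q,q).$$

Apply Lemma 5.2 to a small ball about $p$, with $Z=\{q\}$, $\lambda>\max k_0$, and small $\delta$. We get $\psi_1$ and $x_0$ such that $g_1=g_{\psi_1}$ and $k_1=k_{\psi_1}$ satisfy

$$g_1(x_0)<0,\qquad g_1(q)<0,\qquad k_1(x_0,x_0)<0<k_1(q,x_0),$$

$$\Delta:=k_1(q,q)-k_1(q,x_0)\,g_1(q)/g_1(x_0)>0 .$$

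Call $x$ exceptional if $\eta+vG_x=0$ on some ball for some $v>0$. By unique continuation and the singularity of $G$, a given ball serves for at most one $x$. Considering rational balls, we see that there are only countably many exceptional points. The inequalities above are strict, so we may move $x_0$ slightly and assume that it is not exceptional.

By (4.7), this has the following consequence for every $\psi\in C_c^\infty(\Omega)$:

$$\rho_\psi:=-g_\psi/k_\psi(\cdot,x_0)\ \text{ is not a positive constant on any ball outside }\operatorname{supp}\psi. \tag{5.1}$$

*Step 2: the segments.* Let $W$ be a small ball about $q$, away from $x_0$ and $\operatorname{supp}\psi_1$, on whose closure $g_1<0<k_1(\cdot,x_0)$. By (5.1), it contains a segment $\Sigma_2=[q^+,q^-]$ with $\rho_{\psi_1}(q^+)<\rho_{\psi_1}(q^-)$. Choose a ball $U$ with $\overline U\subset W\setminus\Sigma_2$ such that $\rho_{\psi_1}$ lies strictly between these two values on $\overline U$.

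Apply Lemma 5.2 to $U$, with $Z=\{x_0,q^+,q^-\}$, $\lambda>\max k_1$, and small $\delta$. This gives $\psi_2$ and $x'\in U$. For $\psi=\psi_1+\psi_2$, the numbers $g(x_0)$, $k(x_0,x_0)$ and $k(x',x')$ are negative, $k(\cdot,x_0)$ is positive on $\Sigma_2\cup\{x'\}$, and

$$0<\rho_\psi(q^+)<\rho_\psi(x')<\rho_\psi(q^-).$$

By (5.1), arbitrarily close to $x'$ there is a segment $\Sigma_1$ at whose endpoints $\rho_\psi$ takes different values. Choose $v_0$ strictly between them. Since $\tilde g=k(\cdot,x_0)(v_0-\rho_\psi)$, property (b) holds. Also $\tilde k\le k<0$ on $\Sigma_1\times\Sigma_1$.

Finally, by taking first $W$, then $\delta$, and then the neighborhood of $x'$ small, we make $v_0$ as close to $-g_1(q)/k_1(q,x_0)$ as we wish. Then $\tilde k$ is close to $\Delta>0$ on $\Sigma_1\times\Sigma_2$. ∎

### 5.2 A model with three variables

The objects of Lemma 5.3 are now fixed. Take a short vector $\mathbf n$ parallel to neither segment, and put $\Pi_i=\Sigma_i+[-1,1]\mathbf n$. If $\mathbf n$ is short enough, the disjointness and (a) hold with $\Pi_i\subset\Omega$ in place of $\Sigma_i$, and (b) holds on all translates $\Sigma_i+r\mathbf n$, $|r|\le1$.

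For small $\gamma_1,\gamma_2>0$, property (b) provides points $x_i\in\Sigma_i-\mathbf n$ with $\tilde g(x_i)=-\gamma_i$. Put $\kappa=\tilde k(x_1,x_2)$. By (a), $\kappa$ has a positive lower bound independent of $\gamma_1,\gamma_2$. Let $(m_1,m_2)$ vary in a small closed square $\mathcal Q$ centered at $(\kappa\gamma_1/\gamma_2,\ \kappa\gamma_2/\gamma_1)$, and define

$$\theta_0=m_0-k(x_0,x_0),\qquad\theta_i=m_i-\tilde k(x_i,x_i)\quad(i=1,2),$$

$$\mathcal F(V)=\frac12\sum_{i=0}^2\theta_iV_i^2+\frac12\sum_{i,j=0}^2k(x_i,x_j)V_iV_j+\sum_{i=0}^2g(x_i)V_i,\qquad V\in\mathbb R^3 .$$

Completing the square, we find that up to an additive constant

$$\mathcal F(V)=\frac{m_0}2\Big(V_0-v_0+\frac{k(x_0,x_1)V_1+k(x_0,x_2)V_2}{m_0}\Big)^2+\frac{m_1V_1^2+2\kappa V_1V_2+m_2V_2^2}2-\gamma_1V_1-\gamma_2V_2 .$$

In particular, the Hessian $\mathcal F''$ is coercive on the cone $\{V_1V_2\ge0\}$.

Let $V^0$ minimize $\mathcal F$ on $\{V_2=0\}$, let $V^1$ minimize it on $\{V_1=0\}$, and put $V^t=(1-t)V^0+tV^1$. The first square vanishes at $V^t$, while $V_1^t=(1-t)\gamma_1/m_1$ and $V_2^t=t\gamma_2/m_2$. Therefore

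$$\hat s_t:=g+\sum_{i=0}^2V_i^t\,k(\cdot,x_i)=\tilde g+(1-t)\frac{\gamma_1}{m_1}\tilde k(\cdot,x_1)+t\frac{\gamma_2}{m_2}\tilde k(\cdot,x_2).$$

In particular,

$$\hat s_0(x_2)=\frac{\kappa\gamma_1}{m_1}-\gamma_2,\qquad\hat s_1(x_1)=\frac{\kappa\gamma_2}{m_2}-\gamma_1. \tag{5.2}$$

Each of these two numbers has opposite strict signs on a pair of opposite sides of $\mathcal Q$.

LEMMA 5.4 *One can choose $\gamma_1,\gamma_2$ and $\mathcal Q$ such that, for all $(m_1,m_2)\in\mathcal Q$ and $t\in[1/2,3/4]$:*

(i) *$\theta_i>0$ and $\hat s_t(x_i)<0$ for $i=0,1,2$;*

(ii) *$\partial_t\hat s_t>0$ on $\Pi_1$ and $\partial_t\hat s_t<0$ on $\Pi_2$;*

(iii) *$\hat s_t$ has the sign of $\tilde g$ at the endpoints of all translates $\Sigma_i+r\mathbf n$, $|r|\le1$.*

*Proof.* By compactness it suffices to consider the center of $\mathcal Q$. There,

$$\kappa\,\partial_t\hat s_t=\gamma_1\tilde k(\cdot,x_2)-\gamma_2\tilde k(\cdot,x_1).$$

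By (a), this is positive on $\Pi_1$, and $\theta_1>0$. Also $\theta_0>0$ by Lemma 5.3. Fix the ratio $\gamma_2/\gamma_1$ so large that the expression is negative on $\Pi_2$ and $\theta_2>0$.

Now let $\gamma_1,\gamma_2\to0$ with this ratio. Then $V^t\to(v_0,0,0)$ and $\hat s_t\to\tilde g$. This gives (iii) and shows that all components of $V^t$ are positive. At the center, the numbers (5.2) vanish, so $V^t$ is a critical point of $\mathcal F$. Thus $\hat s_t(x_i)=-\theta_iV_i^t<0$. ∎

At the center of $\mathcal Q$, the model thus has a whole segment of minimizers. We next replace $x_0,x_1,x_2$ by small balls and add infinitely many much smaller ones. These will alternately raise and lower the cost along the segment.

### 5.3 The desired state

For $j\ge3$ put $\Sigma_j=\Sigma_1+2^{-j}\mathbf n$ if $j$ is odd, and $\Sigma_j=\Sigma_2+2^{-j}\mathbf n$ if $j$ is even. Our parameters are a small $\nu>0$ and

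$$\xi=(m_1,m_2,x_3,x_4,\dots)\in\Xi=\mathcal Q\times\prod_{j\ge3}\Sigma_j .$$

The set $\Xi$ is compact in the product topology. Let $B_j$ be the closed ball with center $x_j$ and measure

$$|B_j|=\nu/\theta_j\quad(j=0,1,2),\qquad|B_j|=\nu^24^{-j^2}\quad(j\ge3),$$

and put $B=\Sigma_1\cup\Sigma_2\cup\bigcup_{j\ge0}B_j$.

Fix a compact neighborhood $X\subset\Omega\setminus\operatorname{supp}\psi$ of $\{x_0\}\cup\Pi_1\cup\Pi_2$. For small $\nu$, the balls are disjoint and $B$ is a compact subset of $X$. It depends continuously on $\xi$ in the Hausdorff metric, because $B_j$ lies within distance $C2^{-j}$ of $\Sigma_1\cup\Sigma_2$ for $j\ge3$.

We need a smooth function $\chi$ that equals one exactly on $B$, with control of $\Lambda\chi$ on $B$. For $l\ge1$, let $r_l=2^{-l}\operatorname{dist}(X,\Gamma)/5$. Let $\chi_l$ be the mollification, with radius $r_l$, of

$$\min\{1,(4-\operatorname{dist}(\cdot,B)/r_l)^+\}.$$

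Then $\chi_l=1$ within distance $2r_l$ of $B$, and $\chi_l=0$ beyond distance $5r_l$. Put

$$\omega_l=(1-\operatorname{dist}(\cdot,B)/r_l)^+\,\Lambda\chi_l .$$

By Lemma 4.2, $LE\chi_l=0$ within distance $2r_l$ of $B$. Interior estimates and the boundedness of $E$ and $S$ give

$$\|\chi_l\|_{C^{l+2}}+\|\omega_l\|_{C^{0,1/2}}\le C_l,$$

with $C_l$ independent of $\nu$ and $\xi$. The same estimates, applied to differences, show that $\chi_l$ and $\omega_l$ depend continuously on $\xi$ in the maximum norm.

Choose $c_l>0$ with $\sum c_l=1$ and $\sum c_lC_l<\infty$, and put $\chi=\sum c_l\chi_l$, $\omega=\sum c_l\omega_l$. Then $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, $\{\chi=1\}=B$, and $\omega=\Lambda\chi$ a.e. on $B$. We define

$$\bar\varphi=\psi-\nu\alpha\chi,\qquad y_d=\bar y-L\bar\varphi. \tag{5.3}$$

The control $\bar u\equiv\alpha$ has the adjoint state $\bar\varphi$. It is stationary, because

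$$d=\psi+\nu\alpha(1-\chi)\ge0,\qquad\{d=0\}=B. \tag{5.4}$$

Put $\bar k=k_{\bar\varphi}$ and $\bar g=g-\nu\alpha\omega$. Then $\bar g=g_{\bar\varphi}$ a.e. on $B$. Both $\bar k-k$ and $\bar g-g$ are $O(\nu)$ in $C^{0,1/2}$, uniformly in $\xi$.

### 5.4 The limit problem

We now study the functional

$$F(v)=\frac12J''(\alpha)v^2+\int_B\bar g\,v\,dx,\qquad v\in L^2(B).$$

Write $\|v\|_\nu^2=\nu\|v\|_2^2$ and $V_i(v)=\int_{B_i}v\,dx$ for $i=0,1,2$. With $v^\perp=v-\sum_{i\le2}V_i(v)1_{B_i}/|B_i|$ we have

$$\|v\|_\nu^2=\sum_{i\le2}\theta_iV_i(v)^2+\|v^\perp\|_\nu^2,\qquad\|v\|_1\le C\|v\|_\nu,\qquad\sum_{j\ge3}\int_{B_j}|v|\,dx\le\nu^{1/2}\|v\|_\nu .$$

The balls shrink to their centers as $\nu\to0$. Hence, uniformly in $\xi$,

$$J''(\alpha)v^2=V(v)^\top\mathcal F''V(v)+\|v^\perp\|_\nu^2+o(1)\|v\|_\nu^2, \tag{5.5}$$

$$\Big|\int_B\bar gv-\sum_{i\le2}g(x_i)V_i(v)\Big|+\max_{x\in X}\Big|\int_B\bar k(x,\cdot)v-\sum_{i\le2}k(x,x_i)V_i(v)\Big|\le o(1)\|v\|_\nu. \tag{5.6}$$

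In particular, there is $\delta>0$ such that, for small $\nu$,

$$J''(\alpha)v^2\ge\delta\|v\|_\nu^2\qquad\text{if }v\in L^2(B)\text{ and }V_1(v)V_2(v)\ge0. \tag{5.7}$$

Let $B^-$ be the union of the balls with even $j\ge4$, and $B^+$ the union of all other balls. By (5.7), $F$ has a unique minimizer $v^0$ on $\{v\in L^2(B^+)\mid V_2(v)=0\}$ and a unique minimizer $v^1$ on $\{v\in L^2(B^+)\mid V_1(v)=0\}$. Put

$$v^t=(1-t)v^0+tv^1,\qquad s_t=\bar g+\int_B\bar k(\cdot,x')v^t(x')\,dx',\qquad t_j=\tfrac12+2^{-j}.$$

LEMMA 5.5 *There is $c_*>0$ such that, for every sufficiently small $\nu$, some $\xi\in\Xi$ has the following properties:*

(i) *$V_2(v^1)>0$, and $\nu v^t+s_t=0$ on $B^+$ for all $t$;*

(ii) *$s_t<0$ on $B_0\cup B_1\cup B_2$ for $t\in[1/2,3/4]$;*

(iii) *for $j\ge3$, $(-1)^{j+1}\partial_ts_t\ge c_*$ and $|s_{t_j}|\le c_*2^{-j-3}$ on $B_j$.*

*Proof.* By (5.5)–(5.7), the problems defining $v^0$ and $v^1$ are small perturbations of uniformly coercive quadratic problems whose solutions have $V(v)=V^i$ and $v^\perp=0$. Thus $V(v^i)-V^i\to0$ and $\|(v^i)^\perp\|_\nu\to0$ as $\nu\to0$. By (5.6), $s_t-\hat s_t\to0$ uniformly for $x\in X$, $t\in[0,1]$ and $\xi\in\Xi$. Moreover, $s_t$ is bounded in $C^{0,1/2}(X)$.

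Consequently $V_2(v^1)>0$ for small $\nu$ and every $\xi$. Since $s_t$ is affine in $t$, Lemma 5.4 also gives (ii) and the first part of (iii).

The Euler equations are

$$\nu v^0+s_0=\lambda_01_{B_2},\qquad\nu v^1+s_1=\lambda_11_{B_1}\qquad\text{on }B^+,$$

where $\lambda_0$ is the mean of $s_0$ over $B_2$ and $\lambda_1$ is the mean of $s_1$ over $B_1$. We want to solve

$$\lambda_0=0,\qquad\lambda_1=0,\qquad s_{t_j}(x_j)=0\quad(j\ge3) \tag{5.8}$$

for $\xi$. For fixed $\nu$, the left-hand sides are continuous on $\Xi$. Indeed, after transporting the balls to fixed ones by translations and dilations, the linear and quadratic forms involved are continuous in norm by dominated convergence.

Associate the equations (5.8) with the variables $m_1,m_2,x_j$, in this order. By (5.2) and Lemma 5.4 (iii), for small $\nu$ each left-hand side is positive when its variable is at one end of its interval and negative at the other, whatever the remaining variables are. On a finite product of intervals, continuous functions with this property have a common zero, Miranda (1940). We solve the first $N$ equations with the other variables frozen and let $N\to\infty$. Compactness of $\Xi$ yields a solution of (5.8).

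This proves (i). On $B_j$, $j\ge3$, we now have $|s_{t_j}|\le C(\nu^24^{-j^2})^{1/(2n)}$, which completes (iii) for small $\nu$. ∎

We fix such $\nu$ and $\xi$. Thereby $y_d$ is fixed, and constants may from now on depend on $\nu$. By (i), every $v^t$ is a critical point of $F$ on $L^2(B^+)$. Hence $F(v^t)$ has a constant value $F_*$. Define

$$\ell(v)=V_2(v)/V_2(v^1),\qquad\sigma_j=t_j+2^{-j-1},$$

$$\mathcal S_j=\{v\in L^2(B)\mid v\ge0,\ \sigma_{j+1}\le\ell(v)\le\sigma_{j-1}\}.$$

Note that $\ell(v^t)=t$.

LEMMA 5.6 *For all sufficiently large even $j$, the functional $F$ attains a minimum $F_j<F_*$ on $\mathcal S_j$. Every minimizer satisfies $\sigma_{j+1}<\ell(v)<\sigma_{j-1}$. Moreover, $F_j\to F_*$.*

*Proof.* For $t\in[1/2,3/4]$ put

$$\Psi(t)=\inf\{F(v)\mid v\in L^2(B),\ v\ge0,\ \ell(v)=t\}-F_*,\qquad I^\pm(t)=\int_{B^\pm}(s_t^\pm)^2\,dx .$$

Write $v=v^t+\zeta$. The constraints become

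$$V_2(\zeta)=0,\qquad\nu\zeta\ge s_t\ \text{ on }B^+,\qquad\zeta\ge0\ \text{ on }B^-,$$

and Lemma 5.5 (i) gives

$$F(v)-F_*=\int_{B^-}s_t\zeta\,dx+\frac12J''(\alpha)\zeta^2 .$$

For a lower bound, use (5.7) and minimize pointwise. For an upper bound, let $M$ be the norm of $J''(\alpha)$ and take $\zeta=s_t^+/\nu$ on $B^+$, $\zeta=s_t^-/M$ on $B^-$. This function vanishes on $B_2$ by Lemma 5.5 (ii), so it is admissible. We obtain

$$\frac{\delta}{2\nu}I^+(t)-\frac1{2\delta\nu}I^-(t)\le\Psi(t)\le\frac M{2\nu^2}I^+(t)-\frac1{2M}I^-(t). \tag{5.9}$$

The balls $B_0,B_1,B_2$ do not contribute to $I^\pm$. A ball $B_i$ with $i\ge3$ contributes to $I^+$ if $i$ is odd and to $I^-$ if $i$ is even. By Lemma 5.5 (iii), its contribution is

- zero if $t\le t_i-2^{-i-2}$;
- at least $c\,4^{-i}|B_i|$ if $t\ge t_i+2^{-i-2}$;
- at most $C|B_i|$ in any case.

At $t=\sigma_j$, the first case applies to all $i<j$ and the second to $i=j$. Since $\sum_{i>j}|B_i|\le16^{-j}|B_j|$, the ball $B_j$ dominates in (5.9). Thus, for large $j$,

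$$\Psi(\sigma_j)>0\ \text{ if }j\text{ is odd},\qquad\Psi(\sigma_j)<0\ \text{ if }j\text{ is even}.$$

The functional $F$ is weakly lower semicontinuous, and by (5.7) it is coercive on nonnegative functions. The first two assertions follow. The last one holds because $\Psi(t)\ge-C\sum_{i\ge j-1}|B_i|$ for $1/2\le t\le\sigma_{j-1}$. ∎

In particular, the numbers $F_j$ take infinitely many different values.

## 6 The number of local solutions of $(P_h)$

We transfer these minima to $(P_h)$ by the method of Kohn and Sternberg (1989) for local minimizers under $\Gamma$-convergence.

Let $\beta>\alpha$ be arbitrary. By (5.7), there is $R$ such that every nonnegative $v\in L^2(B)$ with $F(v)\le F_*$ satisfies $\|v\|_2<R$. Let $\mathcal K_h$ be the set of nonnegative piecewise constant $v\in L^2(\Omega_h)$ with $\|v\|_2\le R$. By (A3),

$$\|h^2v\|_\infty\le CRh^{2-n/2}\qquad\forall v\in\mathcal K_h. \tag{6.1}$$

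Hence, for small $h$, the values of $\alpha+h^2v$ on $\Omega_h$ define an element of $U_h^{ad}$. Put

$$F_h(v)=h^{-4}\big(J_h(\alpha+h^2v)-J_h(\alpha)\big),\qquad g_h=h^{-2}(\varphi_h(\alpha)-\bar\varphi).$$

Taylor's formula, (4.2) and (6.1) give, uniformly on $\mathcal K_h$,

$$F_h(v)=(h^{-2}d+g_h,v)+\frac12J''(\alpha)v^2+o(1). \tag{6.2}$$

LEMMA 6.1 (i) *Let $v_h\in\mathcal K_h$, $v_h\rightharpoonup v$ in $L^2(\Omega)$, and let $F_h(v_h)$ be bounded above. Then $v\in L^2(B)$ and*

$$\liminf_{h\downarrow0}\Big(F_h(v_h)-\frac\nu2\|v_h-v\|_2^2\Big)\ge F(v).$$

(ii) *If $v\in L^2(B)$, $v\ge0$ and $\|v\|_2<R$, then there are $v_h\in\mathcal K_h$ with $v_h\to v$ in $L^2(\Omega)$ and $F_h(v_h)\to F(v)$.*

*Proof.* (i) The functions $g_h$ are bounded in $L^2(\Omega)$, so (6.2) gives $(d,v_h)\le Ch^2$. By (5.4), $v$ vanishes outside $B$. The integral operator in (4.6) is compact, hence

$$J''(\alpha)v_h^2-\nu\|v_h-v\|_2^2\to J''(\alpha)v^2 .$$

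It remains to treat the linear term. Given $\rho>0$, choose $N$ such that $\varphi^N=\psi-\nu\alpha\sum_{l\le N}c_l\chi_l$ satisfies $\|\bar\varphi-\varphi^N\|_{H^2}\le\rho$. This function is constant near $B$. By Lemma 4.2, $E_h\varphi^N\to E\varphi^N$ strongly in $L^2(O)$ for some open neighborhood $O$ of $B$. Lemma 4.3 and the uniform boundedness of $E_h$ then yield

$$\limsup_{h\downarrow0}\|g_h-g_{\bar\varphi}\|_{L^2(O)}\le C\rho .$$

Outside $O$, the function $d$ has a positive lower bound, while $h^2g_h\to0$ uniformly by (4.1). So $h^{-2}d+g_h\ge0$ there for small $h$. Consequently,

$$\liminf_{h\downarrow0}\,(h^{-2}d+g_h,v_h)\ge\liminf_{h\downarrow0}\int_Og_hv_h\,dx\ge\int_B\bar gv\,dx-CR\rho .$$

Let $\rho\to0$.

(ii) By density and a diagonal argument, we may assume that $v$ is continuous with compact support in the interior of $B$. For small $h$, the averages $v_h=\pi_hv$ belong to $\mathcal K_h$ and are supported in $B$. Thus $(d,v_h)=0$. Since $v_h\to v$ strongly, the assertion follows from (4.6) and (6.2). ∎

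THEOREM 6.1 *Let $\Omega$ and $A$ be as in Section 2, let $f$ satisfy (A1) and (A2), and let any sequence of meshes satisfying (A3) be given. There are a subsequence of the meshes, numbers $\alpha,\nu,C>0$, and $y_d\in L^\infty(\Omega)$ such that the following holds for every $\beta>\alpha$.*

(i) *The control $\bar u\equiv\alpha$ is a local solution of $(P)$ and satisfies (SSC). If $\beta-\alpha$ is sufficiently small, it is the only stationary point of $(P)$, hence the only local solution and the global one.*

(ii) *For every $N\in\mathbb N$ and all sufficiently small $h$ in the subsequence, $(P_h)$ has at least $N$ local solutions $u_h$ with pairwise different objective values, each satisfying*

$$\|u_h-\bar u\|_{L^2(\Omega_h)}\le Ch^2,\qquad\|u_h-\bar u\|_\infty\le Ch^{2-n/2}.$$

*If $\Gamma$, $f$ and the $a_{ij}$ are of class $C^\infty$, then $y_d\in C^\infty(\overline\Omega)$.*

*Proof.* We take the subsequence (4.4) and the data constructed above. The regularity of $y_d$ follows from (5.3) and elliptic regularity for $\bar y$.

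(i) By (5.4), $\bar u$ is stationary. Condition (SSC) follows from (5.7) and Lemma 3.1, applied to $\mathcal C=\{v\in L^2(B)\mid v\ge0\}$. Its constants $\delta',\tau$ do not depend on $\beta$.

Let $\beta\le\alpha+1$, let $u$ be stationary, and put $v=u-\alpha$. Split $v=v_1+v_2$ with $v_2=v1_{A_\tau}$. Since $0\le v\le\beta-\alpha$, (SSC) and Young's inequality give

$$\begin{aligned}0\ge J'(u)v&\ge(d,v)+J''(\alpha)v^2-C(\beta-\alpha)\|v\|_2^2\\&\ge\Big(\frac\tau{\beta-\alpha}-C\Big)\|v_2\|_2^2+\Big(\frac{\delta'}2-C(\beta-\alpha)\Big)\|v_1\|_2^2 .\end{aligned}$$

For small $\beta-\alpha$, this forces $v=0$.

(ii) Fix a large even $j$, and let $v_{h,j}$ minimize $F_h$ on the compact set

$$\{v\in\mathcal K_h\mid\sigma_{j+1}\le\ell(v)\le\sigma_{j-1}\}.$$

Apply Lemma 6.1 (ii) to a minimizer from Lemma 5.6. It shows that this set is nonempty for small $h$, and that $\limsup F_h(v_{h,j})\le F_j$. By Lemma 6.1 (i), every weak accumulation point of $(v_{h,j})_h$ minimizes $F$ on $\mathcal S_j$, the corresponding convergence is strong, and $F_h(v_{h,j})\to F_j$.

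All minimizers of $F$ on $\mathcal S_j$ satisfy $\|v\|_2<R$ and $\sigma_{j+1}<\ell(v)<\sigma_{j-1}$. These auxiliary constraints are therefore inactive at $v_{h,j}$ for small $h$. Hence $u_{h,j}=\alpha+h^2v_{h,j}$ is a local solution of $(P_h)$. It satisfies the stated estimates by the definition of $\mathcal K_h$ and (6.1), and

$$J_h(u_{h,j})=J_h(\alpha)+h^4(F_j+o(1)).$$

Finally, choose $N$ even indices for which the values $F_j$ are different. ∎

REMARK: *The data depend on the given meshes. The subsequence is needed only for the weak limits (4.4); if they exist for the whole sequence, no extraction is necessary. The proof gives no rate of growth for the number of local solutions. Changing the signs of $y$ and $u$ extends the theorem, with $\bar u\equiv\beta$, to the case $f(0)\le0$ and $f''<0$ on $(-y_0,0)$. Some nonlinearity is indispensable, since $(P_h)$ is strictly convex for affine $f$. We do not know whether every non-affine $f$ satisfying (A1) admits such an example.*
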